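# THE PRICE OF DISAGREEMENT: HOW MUCH FIENBERG AND HIS FRIENDS MUST SAY BEFORE THEY CAN PUBLISH PRIVATELY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork and Ullman showed how analysts who see raw data can choose a statistic privately, provided that they tend to choose the same one. We ask what privacy costs when many statistics deserve publication. Our analysts are black boxes who see fixed-size slices of $n$ records from a large universe and honestly answer arbitrary yes/no questions. We take $\varepsilon\le1$ constant and $\delta\le 1/(100n)$. In the sparse two-groups model with independent coordinates, we determine the optimal cost (the larger of the data overhead and the number of questions) up to logarithmic factors, for every null and alternative distribution. A simple vote attains it. The cost can be polynomial in the number of candidate statistics even when one analyst, working without privacy, almost always succeeds. We also show that if verifiers may accept $L$ statistics rather than one, then overhead times questions must be $\Omega(L)$. This is tight up to logarithmic factors for overheads ranging from logarithmic to $L$.

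*Key words and phrases:* Differential privacy; Sample and Aggregate; communication complexity; multiple testing.

## 1. Introduction

A statistician who has browsed raw data can disclose something about it merely by deciding what to publish. Dwork and Ullman [10] named the task of making this decision differentially private the *Fienberg problem*. They gave two kinds of solution, both built on *Sample and Aggregate* [18]. In the energetic solution, copies of Fienberg examine disjoint slices of the data and vote. In the lazy solution, Fienberg proposes a statistic and assistants verify it. The assistants must be *picky*, accepting nothing but the statistic Fienberg would have chosen on their slice. Dwork and Ullman close by asking whether another method avoids the extra data and human effort, and whether pickiness is necessary.

Both solutions count on the analysts settling on very few choices. Exploratory analysis is often different. A population may contain thousands of real effects, with each slice making a different one stand out. Fienberg's finding is then true, and his colleagues will confirm it, yet none of them would have proposed it. One might hope that a little discussion would lead to a choice that is safe to publish. *How much discussion does it take?*

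We give two answers. Both hold in the black-box model described below, for constant $\varepsilon\le 1$ and $\delta\le1/(100n)$.

First, suppose that a small fraction $\rho$ of the $N$ candidate statistics are true discoveries, with $\rho N\ge100$. An analyst's impressions of the candidates are independent, with law $P_1$ for discoveries and $P_0$ for the rest. This is the two-groups model [11]. We show that the cost of privately selecting a discovery is

$$V=\inf_A\ \frac{1+P_0(A)/\rho}{\big(\sqrt{P_1(A)}-\sqrt{P_0(A)}\big)^2},\tag{1}$$

up to factors polylogarithmic in $N$ and $V$ (Theorem 3.3). The energetic protocol attains this bound when the analysts share a suitable strategy. Thus interaction, secret sampling and overlapping slices can improve on it only by logarithmic factors, whatever $P_0$ and $P_1$ may be. For a range of rare and weak Gaussian effects, $V$ is polynomial in $N$ although Fienberg's first choice is almost always right (Corollary 3.4).

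Second, suppose that analysts almost always accept one another's proposals, but each may accept up to $L$ statistics. Then data overhead times effort must be $\Omega(L)$. A variant of the lazy protocol matches this up to logarithmic factors, for overheads from logarithmic to $L$ (Theorem 4.2). Dropping pickiness altogether therefore raises the cost from logarithmic in $N$ and $1/\delta$ to $\Omega(\sqrt N)$.

The closest earlier lower bounds count evaluations of a black box. They are due to Linder, Raskhodnikova, Smith and Steinke [15], Steinke and Steinke [20], and Brown, Linder, Majid and Singhal [4]. They concern real-valued functions, and measure the price of giving the function more data than *Sample and Aggregate* would. Our bounds arise from having many correct answers, and persist when the overhead is polynomial in $N$.

Communication lower bounds for sparse estimation without privacy were proved by Braverman et al. [3]. They have been applied to local privacy [7] and to selection by noisy aggregation [2]. We use the same information inequality, but our curator is trusted and unrestricted, and our examples need almost no communication without privacy. Epasto, Lyu and Manurangsi [12] obtain an exponential cost of privacy for a different resource, streaming memory. Amiraz, Krauthgamer and Nadler [1] analyze non-private voting for Gaussian effects, and our Gaussian upper bound is essentially theirs, run on a shortlist. To our knowledge the characterization (1) and the trade-off in $L$ are new.

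**A Precise Formulation of the Model.** Fix a set $\mathcal T$ of $N$ statistics and a slice size $s$. The universe $\mathcal U$ has at least $2^N$ elements, as it does if a record contains a real number or one bit per statistic. An *analyst* $\mathcal F$ is a randomized map from slices $z\in\mathcal U^s$ to *impressions*, which record the analyst's opinion of the candidates.

A *protocol* $\Pi$ sees the dataset $x\in\mathcal U^n$ and has secret coins and unlimited computing power. It may open a *session* on any $s$ distinct positions of $x$. A fresh clone of $\mathcal F$ then forms an impression of that slice, using its own coins. The protocol may ask any open session a *question*, meaning any measurable predicate of that session's impression. Slices may overlap, and both slices and questions may be chosen adaptively. Finally the protocol publishes an element of $\mathcal T\cup\{\perp\}$, and nothing else.

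The *overhead* is $k=n/s\ge1$. The *effort* $q$ is the maximum number of questions asked, and the *cost* is $\max(k,q)$. Naming a statistic takes about $\log_2N$ questions, and verifying a proposal takes one. Thinking is free. Analysts may also confer through the protocol, at one question per bit.

## 2. Technical Background on Privacy and Communication

Datasets are *adjacent* if they differ in one position. Information is measured in nats. Throughout, $c=10^{-9}$; we have not optimized constants.

**Definition 2.1** (Differential Privacy [9, 10])**.** A protocol is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\Pi(\mathcal F,x)\in E]\le e^\varepsilon\Pr[\Pi(\mathcal F,x')\in E]+\delta$ for every analyst $\mathcal F$, adjacent $x,x'$, and set $E$ of outputs.

We call a protocol *weakly private* if it is $(1,1/(100n))$-differentially private.

**Theorem 2.2** (Exponential Mechanism [17])**.** *Suppose each of $m$ outcomes has a score that changes by at most 1 between adjacent datasets. Sampling with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/2)$ is $(\varepsilon,0)$-differentially private. The selected score falls short of the maximum by $\Delta$ or more with probability at most $me^{-\varepsilon\Delta/2}$.*

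Say that a record in $\{0,1\}^{\mathcal T}$ *flags* $t$ if its $t$-th bit is 1. A slice or dataset flags $t$ if one of its records does. The next lemma is the standard argument that privacy implies generalization [8] and prevents singling out [5].

**Lemma 2.3.** *Suppose the records of $x$ are i.i.d., and each flags any given $t$ with probability $h$. The output of a weakly private protocol is flagged by $x$ with probability at most $e\,nh+1/100$.*

*Proof.* Obtain $x'$ by redrawing $x_i$. The output on $x'$ is independent of $x_i$, so $x_i$ flags it with probability at most $h$. By privacy, $x_i$ flags the output on $x$ with probability at most $eh+1/(100n)$. Sum over $i$. $\square$

2.1. **What a Conversation Reveals.** We need a version of the distributed data processing inequality of [3]. We include a proof, whose second half is due to Jayram [14].

**Lemma 2.4.** *Players $j=1,\dots,q$ hold inputs $(Y_j,Z_j)$, with all $2q$ variables independent, and run a deterministic protocol with transcript $\tau$. Suppose $Q\ll P_0$ and $|\sqrt{dQ/dP_0}-1|\le\gamma$. Fix the laws of the $Z_j$, and let a subscript denote the common law of the $Y_j$. For every set $E$ of transcripts,*

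$$\Pr\nolimits_Q[\tau\in E]\le2\Pr\nolimits_{P_0}[\tau\in E]+252\,\gamma^2\sum_jI_{P_0}(Y_j;\tau).$$

*Proof.* The inputs producing a given transcript form a product set, so $\Pr[\tau\mid Y=y]=\prod_jf_{\tau,j}(y_j)$ for some nonnegative functions $f_{\tau,j}$. Let $\Lambda_J$ be the law of $\tau$ when $Y_j\sim Q$ for $j\in J$ and $Y_j\sim P_0$ otherwise. Put $\psi_J=\sqrt{\Lambda_J}$ and $d(J)=\|\psi_J-\psi_\emptyset\|_2^2$.

*One player.* Let $\varphi=f_{\tau,j}/\mathbb E_{P_0}f_{\tau,j}$ be the posterior density of $Y_j$ given $\tau$, with respect to $P_0$. Then

$$d(\{j\})=\mathbb E_{\tau\sim\Lambda_\emptyset}\big(\sqrt{\mathbb E_Q\varphi}-1\big)^2.$$

Write $H=\|\sqrt\varphi-1\|_{L^2(P_0)}$ and $\ell=dQ/dP_0$. If $\gamma\ge1$, the triangle inequality gives

$$|\sqrt{\mathbb E_Q\varphi}-1|\le\|\sqrt\varphi-1\|_{L^2(Q)}\le2\gamma H.$$

If $\gamma<1$, then $|\ell-1|\le3\gamma$, and Cauchy–Schwarz gives

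$$|\sqrt{\mathbb E_Q\varphi}-1|\le|\mathbb E_Q\varphi-1|=|\mathbb E_{P_0}(\ell-1)(\varphi-1)|\le3\gamma\,\mathbb E_{P_0}|\varphi-1|\le6\gamma H.$$

Since $H^2\le\mathbb E_{P_0}\varphi\ln\varphi$, in both cases $d(\{j\})\le36\gamma^2I_{P_0}(Y_j;\tau)$.

*All players.* For disjoint $J,J'$, the product form gives $\Lambda_J\Lambda_{J'}=\Lambda_\emptyset\Lambda_{J\cup J'}$, so $\|\psi_J-\psi_{J'}\|_2^2=d(J\cup J')$. Hence any disjoint $J_1,\dots,J_m$ satisfy

$$\sum_{i<i'}d(J_i\cup J_{i'})=m\sum_i\|\psi_{J_i}-\bar\psi\|_2^2\le m\sum_id(J_i),$$

where $\bar\psi$ is the average of the $\psi_{J_i}$. For even $m$, a random perfect matching contains each pair with probability $1/(m-1)$. We can therefore merge the sets in pairs while multiplying the total of $d$ by at most $m/(m-1)$.

Add silent players until their number is a power of two, and merge repeatedly, starting from singletons. As $\prod_{i\ge1}(1-2^{-i})^{-1}<3.5$, we obtain $d([q])\le3.5\sum_jd(\{j\})$. Finally, the triangle inequality gives $\Lambda_{[q]}(E)\le2\Lambda_\emptyset(E)+2d([q])$. $\square$

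## 3. Lucky Fienberg

In this section an impression is a vector $y=(y_t)_{t\in\mathcal T}$, where $y_t$ describes how interesting $t$ looks. Fix distinct distributions $P_0,P_1$ and a density $\rho$ with $100/N\le\rho\le c$.

**Definition 3.1.** An analyst $\mathcal F$ and a distribution $\mathcal D$ on $\mathcal U$ have *type* $(P_0,P_1,\rho)$ if there is a set $G\subseteq\mathcal T$ of *discoveries* such that:

- $\rho N/2\le|G|\le2\rho N$;
- for $z\sim\mathcal D^s$, the coordinates of $\mathcal F(z)$ are independent, with law $P_1$ on $G$ and $P_0$ elsewhere.

A protocol is *accurate* for the type if, for every such pair and $x\sim\mathcal D^n$, it outputs a discovery with probability at least $2/3$.

The infimum in (1) is over measurable sets with $P_1(A)\ne P_0(A)$, so $1\le V<\infty$. To interpret it, think of $A$ as the set of striking impressions. When $P_1(A)\gg P_0(A)$, the ratio in (1) is about

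$$\frac1{P_1(A)}+\frac{P_0(A)}{\rho P_1(A)}.$$

The first term counts the slices needed before a *given* discovery looks striking. The second counts false alarms per true one.

3.1. **A Vote Suffices.** Choose $A$ whose ratio in (1) is at most $2V$, and write $\alpha_i=P_i(A)$. As in [13], shared randomness helps the analysts agree. The *Shortlist Vote* runs as follows.

(1) Draw a uniformly random shortlist of $m=\lceil8/\rho\rceil$ statistics.

(2) Open sessions on $k$ fixed disjoint slices. Each analyst marks each shortlisted $t$ with $y_t\in A$ independently with probability $\lambda=1/(400(1+\alpha_0/\rho))$, using coins supplied by the protocol.

(3) An analyst who has marked exactly one statistic names it. The others abstain.

(4) Run the exponential mechanism on the shortlist. The score is the number of votes if $\alpha_1>\alpha_0$, and its negative otherwise.

**Privacy.** A record affects only one vote, so Theorem 2.2 gives $(\varepsilon,0)$-differential privacy.

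**Utility and Cost.** The shortlist misses $G$ with probability at most $e^{-4}$. It contains at most 18 discoveries in expectation. With probability at least $0.88$, it therefore contains between 1 and 180 of them. Fix such a shortlist.

An analyst makes at most $\lambda(180+9\alpha_0/\rho)\le1/2$ marks in expectation, so the probability $Z$ of making none is at least $1/2$. Put $\nu_i=Z\lambda\alpha_i/(1-\lambda\alpha_i)$. By independence, the analyst names each shortlisted discovery with probability $\nu_1$ and each other shortlisted statistic with probability $\nu_0$. Since $u\mapsto u/\sqrt{1-u^2}$ has slope at least 1,

$$(\sqrt{\nu_1}-\sqrt{\nu_0})^2\ge Z\lambda(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2\ge\frac1{1600V}=:\eta.$$

For $X\sim\mathrm{Bin}(k,\nu)$, the relative-entropy form of the Chernoff bound implies $\Pr[|\sqrt{X/k}-\sqrt\nu|\ge u]\le2e^{-ku^2}$. Apply this to all $m$ counts with $u=\sqrt\eta/4$. Except with probability $2me^{-k\eta/16}$, every shortlisted discovery outscores every shortlisted non-discovery by at least $k\eta/4$. The total failure probability is at most

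$$0.12+2me^{-k\eta/16}+me^{-\varepsilon k\eta/8}.$$

For $\varepsilon\le1$, this is below $1/3$ for some $k=O(V\log(1/\rho)/\varepsilon)$. The effort is $k\lceil\log_2(m+1)\rceil$.

3.2. **Lucky Finds Cannot Be Published.** The vote looks wasteful, because it discards nearly all the discoveries. Among them are some that made an exceptionally strong impression on Fienberg, and those would be cheap to find. The difficulty is that a sufficiently rare impression could be caused by a single person. We now build an analyst for whom it always is.

Write $P_1=(1-a)P'+aR$, thinking of $R$ as the lucky impressions and $P'$ as the ordinary ones. Identify part of $\mathcal U$ with $\{0,1\}^{\mathcal T}$, and let all other records flag nothing. Under $\mathcal D$, a record flags each statistic independently with probability $h$, where $(1-h)^s=1-a$.

For $G\subseteq\mathcal T$, the analyst $\mathcal F_G$ draws the coordinates of its impression independently:

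$$y_t\sim\begin{cases}P_0&\text{if }t\notin G,\\ R&\text{if }t\in G\text{ and the slice flags }t,\\ P'&\text{if }t\in G\text{ and the slice does not flag }t.\end{cases}$$

On a random slice these coordinates are independent, with law $P_1$ on $G$ and $P_0$ elsewhere.

**Proposition 3.2.** *Let $N\ge8$ and $p=\ln N$, and let $\Pi$ be weakly private with overhead $k$ and effort $q$. Suppose there is a distribution $Q$ with $P'\ll Q\ll P_0$ and $|\sqrt{dQ/dP_0}-1|\le\gamma$ such that*

$$ak\le\frac1{100},\qquad\|dP'/dQ\|_{L^p(Q)}^{\,q}\le2,\qquad\rho(1+\gamma^2q)\le10^{-5}.\tag{2}$$

*Let $G$ contain each statistic independently with probability $\rho$, and draw $x\sim\mathcal D^n$ independently of $G$. Then $\Pr[\Pi(\mathcal F_G,x)\in G]\le1/10$.*

*Proof.* Privacy rules out the flagged statistics, and the limit on effort rules out the unflagged discoveries.

*Flagged statistics.* We have $h\le-\ln(1-a)/s\le2a/s$. By Lemma 2.3, $x$ flags the output with probability at most $2e\,ak+0.01<0.065$.

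*Unflagged statistics.* Fix $x$ and the protocol's coins. Number the sessions in the order in which they are first questioned; there are at most $q$. Given $G$, draw in advance a *plain* entry and a *struck* entry for each session $j$ and statistic $t$, all independently. Their laws are $P'$ and $R$ respectively if $t\in G$, and both are $P_0$ otherwise.

Session $j$ uses its struck entry for $t$ if its slice flags $t$, and its plain entry otherwise. This simulates $\mathcal F_G$ exactly, however the slices are chosen. Each question is now a predicate of one session's entries, determined by the preceding answers. We thus have a deterministic $q$-player protocol whose transcript $\tau$ has at most $q$ bits.

Consider a set $G$ and a statistic $t\notin G$ that $x$ does not flag. Only the plain entries $Y_{1,t},\dots,Y_{q,t}$ for $t$ are ever used. Let $\pi_P(t,G)$ be the probability of outputting $t$ when these entries have law $P$ and all other entries are drawn according to $G$. Then $\pi_{P_0}(t,G)$ is the probability of outputting $t$ under $\mathcal F_G$, and $\pi_{P'}(t,G)$ is that probability under $\mathcal F_{G\cup\{t\}}$.

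Hölder's inequality and (2) give $\pi_{P'}\le2\pi_Q^{1-1/p}$. Since $N^{1/p}=e$, this is at most $2e\max(\pi_Q,1/N)$. Lemma 2.4 now yields

$$\pi_{P'}(t,G)\le6\Big(\frac1N+2\pi_{P_0}(t,G)+252\gamma^2\sum_jI_G(Y_{j,t};\tau)\Big),$$

where $I_G$ denotes mutual information under $\mathcal F_G$.

Sum over the unflagged $t\notin G$. The terms $\pi_{P_0}(t,G)$ are probabilities of disjoint events. The information terms total at most $H(\tau)\le q$, because the entries are independent. Hence

$$\sum_t\pi_{P'}(t,G)\le6(3+252\gamma^2q).$$

The prior probability of $G\cup\{t\}$ is $\rho/(1-\rho)\le2\rho$ times that of $G$. So the output is an unflagged discovery with probability at most $12\rho(3+252\gamma^2q)<0.031$. Average over $x$ and the coins, and add the flagged case. $\square$

By Chebyshev's inequality, $\rho N/2\le|G|\le2\rho N$ with probability at least $1-4/(\rho N)\ge0.96$. An accurate protocol would succeed in this experiment with probability at least $0.64$. It follows that (2) cannot hold for an accurate, weakly private protocol.

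3.3. **The Vote Is Nearly Optimal.** It remains to find such a decomposition for arbitrary $P_0$ and $P_1$. We use a dyadic argument of the kind used to compare Hellinger distance with its best one-bit quantization [19]. Put $p=\ln N$ and $\xi=8\log_2(2V)/V$. Suppose a protocol has cost

$$K\le\frac{cV}{p^2\log_2(2V)},\qquad\text{so that}\qquad Kp^2\xi\le8c.\tag{3}$$

Let $u$ and $v$ be the square roots of the densities of $P_0$ and $P_1$ with respect to $P_0+P_1$. Unmarked integrals and $L^2$ norms refer to that measure.

*Large relative differences carry little weight.* Put $\sigma_0=\sqrt{2/(\rho V)}$ and let $\sigma\ge\sigma_0$. Let $A$ be either $\{v-u>\sigma u\}$ or $\{u-v>\sigma u\}$, and put $\Delta=(\sqrt{P_1(A)}-\sqrt{P_0(A)})^2$. Then

$$\Delta\ge\sigma^2P_0(A)\ge\frac{2P_0(A)}{\rho V}.$$

By (1), $\Delta\le1/V+P_0(A)/(\rho V)\le1/V+\Delta/2$. Consequently

$$\Delta\le\frac2V\qquad\text{and}\qquad P_0\{|v-u|>\sigma u\}\le\frac4{\sigma^2V}.\tag{4}$$

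Let $B=\{|v-u|>\sigma_0u\}$. We claim that $\int_B(v-u)^2\le\xi$. The subset $A=\{v-u>\max(1,\sigma_0)u\}$ has $P_0(A)\le P_1(A)/4$, so it contributes at most $P_1(A)\le4\Delta\le8/V$.

On the rest of $B$ we have $\sigma_0u<|v-u|\le u$. Since $1/\sigma_0\le\sqrt V/2$, this part is covered by at most $\frac12\log_2V$ shells $\{\sigma u<|v-u|\le2\sigma u\}$ with $\sigma\ge\sigma_0$. By (4), each shell contributes at most $16/V$. The claim follows.

*The distribution $Q$.* Let $\bar v$ equal $u$ on $B$ and $v$ elsewhere. Then $\|\bar v-v\|\le\sqrt\xi$, so $\big|\|\bar v\|-1\big|\le\sqrt\xi\le1/2$. Put $g=\bar v/\|\bar v\|$, and let $Q$ have density $g^2$. Since $|\bar v-u|\le\sigma_0u$,

$$\|g-v\|^2\le4\xi\qquad\text{and}\qquad|g-u|\le2(\sigma_0+\sqrt\xi)\,u.$$

Thus $Q\ll P_0$, and we may take $\gamma^2=16/(\rho V)+8\xi$.

*The lucky impressions.* Let $E=\{v>(1+1/p)g\}$ and $a=P_1(E)$. Let $R$ and $P'$ be $P_1$ conditioned on $E$ and on its complement, respectively, with $R$ arbitrary if $a=0$. Then $P'\ll Q$. On $E$ we have $v\le(p+1)(v-g)$, so $a\le16p^2\xi$.

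For $0\le\omega\le1+1/p$, Taylor's theorem at $\omega=1$ gives

$$\omega^{2p}\le1+p(\omega^2-1)+15p^2(\omega-1)^2.$$

Substitute $\omega=v/g$ and integrate against $Q$ over $E^c$. The middle term integrates to $p(Q(E)-P_1(E))\le0$, so the integral is at most $1+60p^2\xi$. Therefore

$$\|dP'/dQ\|_{L^p(Q)}\le\frac{(1+60p^2\xi)^{1/p}}{1-a}\le e^{92p^2\xi}.$$

By (3), the three left-hand sides in (2) are at most $128c$, $e^{736c}$ and $81c$. All three conditions hold, so the protocol cannot be both accurate and weakly private. Together with Section 3.1, this proves our main result.

**Theorem 3.3.** *Let $P_0\ne P_1$, $100/N\le\rho\le c$ and $|\mathcal U|\ge2^N$. For every slice size, the following hold for the type $(P_0,P_1,\rho)$.*

*(a) For $0<\varepsilon\le1$, the Shortlist Vote is $(\varepsilon,0)$-differentially private and accurate, with overhead $O(V\log(1/\rho)/\varepsilon)$ and effort $O(V\log^2(1/\rho)/\varepsilon)$.*

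*(b) Every accurate, weakly private protocol has cost at least $cV/(\ln^2N\cdot\log_2(2V))$.*

3.4. **Rare and Weak Effects.** To see what this means, take the calibration of Donoho and Jin [6]. Fix $0<r<\beta<1$ and set

$$P_0=\mathcal N(0,1),\qquad P_1=\mathcal N(\mu,1),\qquad\mu=\sqrt{2r\ln N},\qquad\rho=N^{-\beta}.$$

Put $\kappa=(\sqrt\beta-\sqrt r)^2$ and $y^*=\sqrt{2\beta\ln N}$. Below $y^*$ the likelihood ratio is at most $N^{-\kappa}/\rho$, and $P_1(y>y^*)\le N^{-\kappa}$. So every set $A$ satisfies

$$P_1(A)\le N^{-\kappa}(1+P_0(A)/\rho).$$

The same bound holds for $P_0(A)$, because $\kappa<\beta$. Hence $V\ge N^\kappa$. Taking $A=(y^*,\infty)$ shows that $V=N^{\kappa+o(1)}$.

If the overhead is only $k=N^{o(1)}$, we can say more. Let $P'=Q$ be $P_1$ conditioned on $y\le\mu+\sqrt{2\ln(100k)}$. Then $ak\le1/100$, and we may take $\gamma^2=N^{r+o(1)}$. For an accurate, weakly private protocol, the last condition in (2) must therefore fail.

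**Corollary 3.4.** *For this type, fixed $0<\varepsilon\le1$, $\delta\le1/(100n)$ and $|\mathcal U|\ge2^N$, the least cost of an accurate $(\varepsilon,\delta)$-differentially private protocol is $N^{(\sqrt\beta-\sqrt r)^2+o(1)}$. Overhead $N^{o(1)}$ forces effort at least $N^{\beta-r-o(1)}$.*

Now suppose that $(1-\sqrt{1-\beta})^2<r<\beta$. With probability tending to 1, the largest impression among discoveries is $(\sqrt r+\sqrt{1-\beta}+o(1))\sqrt{2\ln N}$, which exceeds every impression of a non-discovery. Without privacy, Fienberg needs one slice and $\lceil\log_2N\rceil$ bits.

With privacy and unlimited effort, $O(\log N/\varepsilon)$ slices suffice: each analyst reports every $t$ with $y_t>\mu/2$, and we apply Theorem 2.2 to the counts. The polynomial cost arises only when we ask for privacy and brevity together.

## 4. Easygoing Fienberg?

We turn to pickiness, and drop the independence assumption. In this section an impression is an ordered list of at most $L$ distinct statistics, which the analyst *accepts*. The first entry, if there is one, is the analyst's *favorite*. The case $L=1$ corresponds to the picky verifiers of [10].

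**Definition 4.1.** A pair $(\mathcal F,\mathcal D)$ is *agreeable* if, for two sessions on independent slices from $\mathcal D^s$, the first has a favorite that the second accepts with probability at least $0.99$. A statistic is *popular* if a session on a fresh slice accepts it with probability at least $1/2$. A protocol is *$L$-accurate* if, for every agreeable pair and $x\sim\mathcal D^n$, it outputs a popular statistic with probability at least $2/3$.

Without privacy the task is trivial: by Markov's inequality, one analyst's favorite is popular with probability at least $0.98$.

**A Hard Example.** Suppose a weakly private protocol has $k(q+1)<cL$. Restrict attention to $L$ statistics, treating other outputs as $\perp$. Apply the construction of Section 3.2 to these statistics, with grades $y_t\in\{0,1,2\}$ and the following choices:

- $P_0$ gives grade 1 with probability $1/4$, and grade 0 otherwise;
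- $P'=Q$ always gives grade 1, and $R$ always gives grade 2;
- $a=1/(100k)$ and $\rho=2000k/L$.

The analyst lists the statistics of grade 2, followed by those of grade 1. A question about this list is a question about $y$. Conditions (2) hold with $\gamma=1$, so the protocol outputs a member of $G$ with probability at most $1/10$.

On the other hand, $|G|\ge1000k$ with probability at least $0.99$, by Chebyshev's inequality. For such $G$, a fresh slice awards some grade 2 except with probability $(1-a)^{|G|}\le e^{-10}$. The favorite then belongs to $G$, and every analyst accepts all of $G$. So the pair is agreeable. Only members of $G$ are popular, and therefore the protocol is not $L$-accurate.

**A Nearly Matching Protocol.** Extra data can make up for a lack of pickiness. We usually ask the proposer for a random entry of the list, and these proposals hide the occasional request for a favorite. The verification step and the deliberate failure come from [10]. Repeating until success follows Liu and Talwar [16].

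Let $\varepsilon_0=\varepsilon/50$. Choose an integer $m=O(\log(L/\delta)/\varepsilon)$ with $m\ge16/\varepsilon_0$ and

$$\eta:=e^{-m/200}+e^{-\varepsilon_0m/20}\le\frac{\delta}{2500L}.$$

Use $k\ge m$ fixed disjoint slices, with one session each. Put $\theta=\min\{1/2,\ \varepsilon_0k/(16L)\}$ and $M=\lceil12/\theta\rceil$. Then $M\le25L$, so $M\eta\le\delta/100$.

With probability $1/10$, output $\perp$ immediately. Otherwise run up to $M$ independent rounds of the following form, and output $\perp$ if none succeeds.

(1) Choose a session uniformly at random. With probability $\theta$, ask for its favorite. Otherwise ask for the entry in a uniformly random position among $1,\dots,L$. Call the answer $t$. If there is no such entry, the round fails.

(2) Independently choose $m$ distinct sessions uniformly at random, and count how many accept $t$.

(3) Add Laplace noise of scale $1/\varepsilon_0$ to the count. If the result exceeds $0.7m$, output $t$ and stop.

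We will use two consequences of Hoeffding's inequality and the Laplace tail bound. A statistic on at most $0.6k$ lists passes the test with probability at most $\eta$. A statistic on at least $0.8k$ lists fails it with probability at most $\eta$.

**Privacy.** On adjacent datasets, couple the analysts so that $k-1$ lists coincide, and condition on both collections of lists. Let $\mathcal H$ be the set of statistics on at least $k/4$ of the common lists. Modify the protocol to reject all proposals outside $\mathcal H$. On either collection, this changes the output with probability at most $M\eta$.

On either collection, a round proposes each $t\in\mathcal H$ with probability at least $1/(8L)$. The two proposal probabilities differ by at most

$$\frac{\theta+1/L}{k}\le\frac{\varepsilon_0}{8L}.$$

The probability that $t$ passes the test changes by a factor of at most $e^{\varepsilon_0}$. So the probability $w(t)$ that a round outputs $t$ changes by a factor of at most $e^{2\varepsilon_0}$, as does $W=\sum_{t\in\mathcal H}w(t)$.

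The modified protocol outputs $t$ with probability $0.9\,w(t)S(W)$, where $S(W)=\sum_{i=0}^{M-1}(1-W)^i$. The function $S(W)$ is nonincreasing and $WS(W)$ is nondecreasing, so $S(W)$ changes by no larger a factor than $W$ does. The probability of each statistic therefore changes by a factor of at most $e^{4\varepsilon_0}$.

The probability of $\perp$ is at least $1/10$, and it changes by at most $e^{4\varepsilon_0}-1\le5\varepsilon_0$. It thus changes by a factor of at most $1+50\varepsilon_0\le e^\varepsilon$. Undoing the modification adds at most $(1+e)M\eta\le\delta$ to the privacy inequality.

**Utility.** Consider the ordered pairs $(j,j')\in[k]^2$ for which session $j$ has no favorite or session $j'$ rejects it. For an agreeable pair $(\mathcal F,\mathcal D)$, their expected fraction is at most $0.01$. With probability at least $0.9$ the fraction is at most $0.1$. In that case at least half of the sessions have a favorite appearing on $0.8k$ or more lists. Each round then succeeds with probability at least $\theta/4$, and all $M$ rounds fail with probability at most $e^{-3}$.

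It remains to exclude unpopular outputs. Imagine running all $M$ rounds regardless of success. In each round, the proposal is independent of every list but the proposer's. If the proposal is unpopular, its count is stochastically dominated by $1+\mathrm{Bin}(m,1/2)$, and it passes with probability at most $\eta$.

The total failure probability is at most $0.1+0.1+e^{-3}+M\eta<1/3$. The effort is at most $M(\lceil\log_2(N+1)\rceil+m)$. We have proved the following.

**Theorem 4.2.** *Let $1\le L\le N$ and $|\mathcal U|\ge2^L$. There is an absolute constant $C$ such that the following hold for every slice size.*

*(a) Every $L$-accurate, weakly private protocol with overhead $k$ and effort $q$ satisfies $k(q+1)\ge cL$.*

*(b) Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. For every integer $k\ge C\log(L/\delta)/\varepsilon$, there is an $L$-accurate, $(\varepsilon,\delta)$-differentially private protocol with overhead $k$ and effort*

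$$O\left(\Big(1+\frac L{\varepsilon k}\Big)\Big(\log N+\frac{\log(L/\delta)}\varepsilon\Big)\right).$$

## 5. Conclusions

An abundance of true findings makes exploration easy, because some finding will stand out by luck. A private black-box protocol can make little use of that luck. In the sparse two-groups model with constant $\varepsilon$, the vote of Dwork and Ullman, run on a shortlist, has optimal cost up to logarithmic factors. Their pickiness assumption can be relaxed, but in our model allowing $L$ acceptable answers must be paid for in data, in effort, or in both.

The lower bounds are worst-case over analysts with the promised behavior at one slice size, and the protocols show analysts only real records. They do not cover a curator who knows how impressions are computed from records, or who is promised that larger slices give sharper impressions.

Several questions remain. We have not determined the optimal dependence on $\varepsilon$, nor the full trade-off between overhead and effort for a general type. Does the characterization (1) survive on a small universe? And what replaces it when impressions are correlated, as they will be for overlapping marginals or nested regression models?
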